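\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\T{^{\sf T}}
\def\Op{O_{\sf P}}
\def\op{o_{\sf P}}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\Uv{\vec U}
\def\Err{{\rm Err}}
\def\expit{{\rm expit}}
\def\new{_{\sf new}}
\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Semi-supervised Clustering of EHR Count Data at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Cohorts built from electronic health records (EHR) contain many counts per patient and few verified labels. The Poisson-adapted latent factor mixture (PALM) model of Wang, Li, Xia, Liu and Cai describes such data by $p$ counts, $q$ latent factors and a binary class, which is observed for $n$ of $N$ patients. Their estimator has error $\Op(\psi\sqrt{q/N}+\psi q^{2-\epsilon}/p^{1-\epsilon})$ when $q\ll\sqrt p$, $n\gg q\psi^4$ and the signal-to-noise ratio $\psi^2$ is large enough. We construct an estimator with error $\Op(\psi\sqrt{q/N})$ and prove matching lower bounds. The result allows $q=p^{1-o(1)}$, any $N\gg q$ and any $\psi$ bounded away from zero. Its only requirement on the labels is $n\psi^2\to\infty$, which is also necessary. Throughout the regime of the earlier theorem the estimator runs in polynomial time. If in addition $\psi\to\infty$, it matches to first order an oracle that observes every label and every latent embedding.
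\end{abstract}

\section{Introduction}

\subsection{Background}

A patient's health record can be summarized by how often each of many clinical concepts occurs in it. These counts are cheap to extract, whereas a reliable disease label requires chart review or linkage to a registry. Methods for phenotyping must therefore learn mostly from unlabeled counts of high dimension.

\citet{wang2025} introduced the PALM model for this task. The log-intensities of $p$ Poisson counts lie in a known $q$-dimensional subspace, supplied by pre-trained concept embeddings. A patient's coordinates in the subspace follow a two-class Gaussian mixture with covariates. Their estimator, SCORE, starts from a supervised fit and runs an EM algorithm in which the likelihood is replaced by a Gaussian variational approximation (GVA). Their main result (Theorem 2) bounds its error, defined in (\ref{eq:err}) below, by
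\begin{equation}\label{eq:old}
\Op\Big(\frac{\psi q^{1/2}}{N^{1/2}}+\frac{\psi q^{2-\epsilon}}{p^{1-\epsilon}}\Big).
\end{equation}
The second term comes from the variational approximation. It does not decrease with $N$, it dominates once $N\ge p^2/q^3$, and it does not vanish when $q\ge\sqrt p$. The theorem also needs more labels than latent factors. We ask which of these limitations belong to the statistical problem itself.

\subsection{Related Work}

The Poisson-lognormal model is due to \citet{aitchison1989}, and \citet{chiquet2018} fitted its low-rank version variationally. \citet{hall2011} analyzed GVA for one random effect, with a bound containing the inverse of the number of repeated measurements. More recently, \citet{cui2026} proved consistency and asymptotic normality of marginal maximum likelihood in latent variable models with many responses. They treat unknown loadings, but with a fixed number of factors and no class parameters. \citet{tang2026} use external embeddings in a factor model for binary records with fixed latent vectors. For PALM with diverging $q$, we know of no bound better than (\ref{eq:old}).

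Much more is known when the Gaussian mixture is observed directly. \citet{balakrishnan2017} and \citet{cai2019} study EM under a separation condition, \citet{doss2020} find optimal rates for known covariance, and \citet{davis2021} study clustering with unknown covariance. We use several ideas from the mixture literature: spectral initialization \citep{vempala2004}, projection pursuit \citep{friedman1974}, reduction to one dimension \citep{kalai2010}, minimum $L^2$ distance fitting \citep{scott2001}, and strong identifiability \citep{chen1995}. The observation that labels are needed only to name the components is due to \citet{castelli1995}.

Our passage from counts to Gaussian vectors also has precedents. Splitting a Poisson count into independent copies, and estimating polynomials of its mean by falling factorials, are standard in functional estimation \citep{jiao2015,wu2016}. For higher-order debiasing around a pilot estimate, see \citet{chang2026}. Converting one model into another by a signed kernel and rejection sampling is the method of \citet{lou2024}, who build on \citet{brennan2018}. For very large $N$ we use estimation over a net \citep{lecam1973}, and we localize a comparison of experiments by a preliminary estimate, as in \citet{nussbaum1996}.

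\subsection{Our Contribution}

We keep the model and the loss of \citet{wang2025} and change the estimator. Table \ref{tab} compares the guarantees.

\paragraph{Optimal rates.} The second term of (\ref{eq:old}) is removed for every sample size $N\gg q$. The regression coefficients and the entire latent covariance matrix are estimated at rate $\sqrt{q/N}$, and the class model at rate $N^{-1/2}$. None of these rates can be improved, even if all labels and embeddings are revealed.

\paragraph{Weaker requirements.} The latent dimension may be almost as large as $p$, and the classes need not be well separated. We also find the exact condition on the number of labels. For example, when $\psi^2\asymp q$, the earlier theorem requires $n\gg q^3$, whereas one label suffices here.

\paragraph{A procedure without EM.} We turn each count vector into its latent embedding plus small Gaussian noise of known variance. One scalar mixture fit and one linear regression then give all parameters. The conversion has a small error for each patient, which can accumulate when $N$ is huge. A recalibration step makes this error proportional to the error of a preliminary estimate, so that no upper limit on $N$ remains.

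\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\hline
 & \citet{wang2025}, Theorem 2 & Theorem \ref{thm:main}\\
\hline
Error & $\psi\sqrt{q/N}+\psi q^{2-\epsilon}/p^{1-\epsilon}$ & $\psi\sqrt{q/N}$\\
Latent dimension & $q=o(p^{1/2-\epsilon}/\psi)$ & $\log(p/q)\gg\log^{5/6}p$\\
Labels & $n\gg q\psi^4$ & $n\psi^2\to\infty$\\
Signal & $\psi$ large, $\psi=o\{(p/q)^{1/4-\epsilon}\}$ & $\psi$ bounded away from $0$\\
Sample size & a power of $p/q$ & any $N\gg q$\\
\hline
\end{tabular}
\caption{Guarantees under the PALM model.}\label{tab}
\end{table}

\section{Methods}

\subsection{Model Setup and Estimation Challenges}

Each subject has counts $X\in\mathbb N^p$, covariates $U\in\R^r$ with $r$ fixed, and a class $Y\in\{0,1\}$. Put $\Uv=(1,U\T)\T$, $\Uv_y=(1,U\T,y)\T$ for real $y$, and $m=p/q$. A known matrix $V\in\R^{p\times q}$, with rows $V_j\T$, satisfies $V\T V=mI_q$. The PALM model is
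\begin{equation}\label{eq:model}
\begin{gathered}
Y\mid U\sim{\rm Bernoulli}\{\expit(b\T\Uv)\},\qquad \xi=B\Uv_Y+W,\qquad W\sim\mathcal N(0,\Lambda),\\
X_j\mid(\xi,U,Y)\sim{\rm Poisson}\{\exp(V_j\T\xi)\}\quad\text{independently for }j\in[p],
\end{gathered}
\end{equation}
where $W$ is independent of $(U,Y)$ and $B=(B_1,B_U,B_Y)$. The parameter is $\theta=\{B,\Lambda,b\}$, and its signal-to-noise ratio is $\psi^2(\theta)=B_Y\T\Lambda^{-1}B_Y$.

We observe $(X_i,U_i)$ for $N$ independent and identically distributed subjects, and $Y_i$ for $i$ in a set $\mathcal I_L$ of size $n$. The choice of $\mathcal I_L$ may depend on $U_1,\dots,U_N$. Given these, it is independent of all other variables and does not involve $\theta$. Throughout, $\kappa\ge1$ is a known bound on the regularity constants listed in Section \ref{sec:theory}.

There are two difficulties. First, a bias in the estimate of each $\xi_i$ survives averaging over subjects. Second, renaming the classes maps $\theta$ to
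\[
\theta^\dagger=\{(B_1+B_Y,\,B_U,\,-B_Y),\ \Lambda,\ -b\}
\]
and leaves the law of $(X,U)$ unchanged, so unlabeled data cannot separate $\theta$ from $\theta^\dagger$.

\subsection{Gaussian Embedding Strategy}\label{sec:embed}

We describe a randomized map from one count vector $X$ to a vector $G\in\R^q$ whose law given $\xi$ is nearly $\mathcal N(\xi,\sigma^2I_q)$. For an accuracy level $L\ge\log p$, let $K$ be the smallest odd integer not below $16L/\log m$, and set
\begin{gather*}
A=4\kappa^2\sqrt L,\qquad \nu=\lceil4L\rceil,\qquad \alpha=e^{-K(2A+1)},\qquad T=1+\lceil 2Le^{(K+1)(2A+1)}\rceil,\\
M=(1+K\nu Te^{A+1})^K,\qquad s=2^{K+3}e\sqrt\nu\,M,\qquad \sigma=s/\sqrt m .
\end{gather*}
Write $z=V\xi$, and let $\Pi=VV\T/m$ be the projection onto the range of $V$.

\paragraph{Thinning.} Assign each counted event to one of $T$ groups uniformly at random. This gives $X=X^1+\dots+X^T$, where the $X_j^t$ are independent ${\rm Poisson}(e^{z_j}/T)$ variables given $\xi$. With $(x)_l=x(x-1)\cdots(x-l+1)$, define
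\begin{equation}\label{eq:charlier}
c_k(x,y)=\sum_{l=0}^k\binom kl(-1)^{k-l}(Te^{-y})^l(x)_l,\qquad\text{so that}\qquad \E\{c_k(X^t_j,y)\mid\xi\}=(e^{z_j-y}-1)^k .
\end{equation}

\paragraph{Recursion.} Let $\bar y$ be the point of $[-A-1,A+1]$ nearest to $y$, and put
\[
h(x,y)=\bar y-y+\sum_{k=1}^K\frac{(-1)^{k+1}}{k}\,c_k(x,\bar y).
\]
Starting from $z^0=0$, compute $z^t=z^{t-1}+\alpha\Pi\,h(X^t,z^{t-1})$ for $t=1,\dots,T-1$, with $h$ applied coordinatewise. Let $\wh z=z^{T-1}$. The mean of $h(X_j^t,y)$ decreases in $y$ on the whole line, and it agrees with $z_j-y$ to order $K$ near $z_j$. Together these two properties will control every coordinate of $\wh z-z$, even when $q\gg\sqrt p$.

\paragraph{Rejection sampling.} Define polynomials $H_k$ by
\begin{equation}\label{eq:gen}
\exp\Big\{\frac{y\log(1+t)}{s}-\frac{\log^2(1+t)}{2s^2}\Big\}=1+\sum_{k\ge1}H_k(y)t^k,\qquad|t|<1 .
\end{equation}
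Let $\rho_j(y)=\sum_{k=1}^KH_k(y)c_k(X_j^T,\wh z_j)$, and let $\bar\rho_j$ be $\rho_j$ clipped to $[-1/2,1/2]$. Independently for each $j$, draw $\chi_j$ from the density proportional to $\phi(1+\bar\rho_j)$, where $\phi$ is the standard normal density. Rejection sampling does this with at most three normal proposals on average. The output is
\[
G=m^{-1}V\T(\wh z+s\chi).
\]

\subsection{Estimation Strategy}

Compute $G_1,\dots,G_N$ with $L=\log(Np)$. Let $n_1=\lceil q^{2/3}N^{1/3}\rceil$ and $N_1=\lceil q^{1/3}N^{2/3}\rceil$, so that $q\ll n_1\ll N_1\ll N$ when $q\ll N$. Let $J$ consist of the first $\min(n,n_1)$ labeled subjects, and put $I_1=[N_1]\setminus J$ and $I_2=[N]\setminus([N_1]\cup J)$. We write $\av_I$ for an average over $i\in I$. The constants $C_0,t_0,c_0$ below are those of Lemma \ref{lem:dir}.

\subsubsection{Initial Estimator: One Informative Direction}\label{sec:init}

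We need only a unit vector $v$ that is not nearly orthogonal to $B_Y$. Let $R_i$ be the least squares residuals of $G_i$ on $\Uv_i$ over $I_1$, and let $\wh C=\av_{I_1}RR\T$.
\begin{enumerate}
\item[(a)] If $n\ge C_0q$, regress $G_i$ on $(\Uv_i,Y_i)$ over $J$, and let $v$ be the normalized coefficient of $Y_i$.
\item[(b)] Otherwise, if $\lambda_{\max}(\wh C)\ge4\kappa$, let $v$ be a leading unit eigenvector of $\wh C$.
\item[(c)] Otherwise, take a $1$-net of the unit sphere with at most $3^q$ points. With $\bar\Phi$ the normal tail function, let $v$ maximize over this net the index
\[
\mathcal K(v)=\bar\Phi\{t_0/(v\T\wh Cv)^{1/2}\}-\av_{I_1}1\{v\T R>t_0\}.
\]
\end{enumerate}

\subsubsection{Final Estimator: a Scalar Mixture Fit and One Regression}\label{sec:final}

\paragraph{Scalar fit.} Put $S_i=v\T G_i$. For $\eta=(a,d,\tau,b)\in\R^{2r+4}$, let $\pi_b(u)=\expit(b\T\vec u)$ and
\[
f_\eta(x\mid u)=\{1-\pi_b(u)\}\phi_\tau(x-a\T\vec u)+\pi_b(u)\phi_\tau(x-a\T\vec u-d),
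\]
where $\phi_\tau$ is the $\mathcal N(0,\tau^2)$ density. Let $\wh\eta=(\wh a,\wh d,\wh\tau,\wh b)$ minimize
\[
\mathcal M(\eta)=\av_{I_2}\Big\{\int f_\eta^2(x\mid U)\,dx-2f_\eta(S\mid U)\Big\}
\]
over the points of $N^{-1/2}\mathbb Z^{2r+4}$ with $\|a\|_\infty\le N$, $c_0/\kappa\le d\le N$, $\kappa^{-1/2}\le\tau\le(2\kappa)^{1/2}$ and $\|b\|_\infty\le\kappa$.

\paragraph{Regression.} Define
\[
w_\eta=\expit\Big\{b\T\Uv+\frac{d}{\tau^2}\Big(S-a\T\Uv-\frac d2\Big)\Big\},\qquad
F_\eta=\big(\Uv\T,\ w_\eta,\ S-a\T\Uv-dw_\eta\big)\T ,
\]
and write $\wh w,\wh F$ for their values at $\wh\eta$. Regress $G_i$ on $\wh F_i$ over $I_2$. Call the coefficient matrix $(\wh B,\wh g)$, where $\wh g$ is its last column, and let $\wh\Sigma_{\rm res}$ be the average outer product of the residuals. With $\wh D=\wh B_Y-\wh d\,\wh g$, set
\begin{equation}\label{eq:Lhat}
\wh\Lambda=\wh\Sigma_{\rm res}-\av_{I_2}\{\wh w(1-\wh w)\}\,\wh D\wh D\T+\wh\tau^2\wh g\wh g\T-\sigma^2I_q ,\qquad \wh\theta=\{\wh B,\wh\Lambda,\wh b\}.
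\end{equation}

\paragraph{Naming the classes.} In cases (b) and (c), replace $\wh\theta$ by $\wh\theta^\dagger$ if
\begin{equation}\label{eq:name}
\av_J\big\{(2Y-1)\,\wh B_Y\T(G-\wh B\Uv_{1/2})\big\}<0 .
\end{equation}
In these two cases the labels are used nowhere else.

\subsubsection{Recalibrated Estimator: Very Large Cohorts}\label{sec:recal}

For $N>p^9$ we also define an estimator $\wh\theta_{\rm rc}$, which uses $L=40\log p$ however large $N$ is. Let $Q_\theta^u$ be the density of $G$ given $U=u$. Let $\bar Q^u_\theta$ be the corresponding density of $\xi+\sigma\zeta$, where $\zeta\sim\mathcal N(0,I_q)$ is independent of $\xi$.

Take a maximal $N^{-1/2}$-separated subset of the parameter space $\Theta_\kappa$, in the norm defined in Section \ref{sec:theory}. Let $\wt\theta$ maximize over this set the likelihood of $X_i$ given $U_i$, $i\le N/2$. For each $i>N/2$, with $u=U_i$, keep $G_i$ with probability $\min\{1,\bar Q^u_{\wt\theta}(G_i)/Q^u_{\wt\theta}(G_i)\}$. Otherwise replace it by a draw from the density proportional to $(\bar Q^u_{\wt\theta}-Q^u_{\wt\theta})_+$. We call this operation \emph{recalibration at $\wt\theta$}.

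Apply Sections \ref{sec:init} and \ref{sec:final} to the recalibrated half, treated as an unlabeled sample. Finally, name the classes by (\ref{eq:name}), with $J$ the first $\min(n,p)$ labeled subjects and their $G_i$ not recalibrated. The result is $\wh\theta_{\rm rc}$.

\subsection{Phenotyping and Embedding for New Subjects}

The embedding of a new subject is estimated by the vector $G\new$ of Section \ref{sec:embed}, computed with $L=\log(Np)$. It does not use the training data. The class probability is estimated by
\[
\wh\gamma\new=\expit\big\{\wh b\T\Uv\new+\wh B_Y\T\wh\Lambda^{-1}(G\new-\wh B\Uv_{{\sf new},1/2})\big\}.
\]

\section{Theoretical Analysis}\label{sec:theory}

For a matrix, $\|\cdot\|_2$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_{2,\infty}$ the largest Euclidean norm of a row. We let $\|\theta-\theta'\|$ be the Euclidean distance in the coordinates $(B_1,B_1+B_Y,B_U,\Lambda,b)$, for which $\dagger$ is an isometry. The true parameter is $\theta_0$, and $\psi=\psi(\theta_0)$. The loss of \citet{wang2025} is
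\begin{equation}\label{eq:err}
\Err(\theta)=\max\big\{\|(B-B_0)\T\|_{2,\infty},\ \|B_{Y,0}\T\Lambda_0^{-1}(\Lambda-\Lambda_0)\|_2,\ \|b-b_0\|_2\big\}.
\end{equation}
Positive constants $c,C$ depend only on $(\kappa,r)$ and may change between occurrences. Limits are taken along an arbitrary sequence of models satisfying the stated assumptions, so all bounds are uniform over such models.

\begin{assumption}\label{asu:1}
$\|\Uv\|_2\le\kappa$ almost surely, and $\lambda_{\min}(\E\,\Uv\Uv\T)\ge\kappa^{-1}$.
\end{assumption}

\begin{assumption}\label{asu:2}
$\|V\|_{2,\infty}\le\kappa$, and $\theta_0$ belongs to the set $\Theta_\kappa$ of parameters with
\[
\|B\|_2\le\kappa\sqrt q,\quad\|VB\|_{2,\infty}\le\kappa\sqrt{\log m},\quad\kappa^{-1}I\preceq\Lambda\preceq\kappa I,\quad\|b\|_2\le\kappa,\quad\psi(\theta)\ge\kappa^{-1}.
\]
\end{assumption}

\begin{assumption}\label{asu:3}
(i) $q\to\infty$ and $q=o(N)$. (ii) $\log p=o(\log^{6/5}m)$. (iii) $n\psi^2\to\infty$.
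\end{assumption}

\begin{remark}\label{rem:compare}
The hypotheses of Theorem 2 of \citet{wang2025} imply Assumptions \ref{asu:1}--\ref{asu:3} for some $\kappa$. They bound $|V_j\T B_0\Uv_{iy}|$ by a multiple of $\sqrt{\log m}$ at the sample points. Averaging the squares over the sample gives our bound on $\|VB_0\|_{2,\infty}$, because the design is nondegenerate. They take $q$, $n$ and $N$ of the order of powers of $m$, with $q\psi^4=o(n)$ and $\psi$ bounded below. This gives Assumption \ref{asu:3}, and also $\log N=O(\log m)$ and $n/q\to\infty$. Assumption \ref{asu:3}(ii) holds whenever $q\le p\exp(-\log^{5/6+\epsilon}p)$ for a fixed $\epsilon>0$.
\end{remark}

We begin with the accuracy of the Gaussian embedding.

\begin{lemma}[Gaussian embedding]\label{lem:embed}
Suppose Assumptions \ref{asu:1} and \ref{asu:2} hold, $m\to\infty$, and $\log p\le L=o(\log^{6/5}m)$. Then $\sigma=m^{-1/2+o(1)}$ and $T=m^{o(1)}$. For large $m$, conditionally on $(U,Y)$, the law of $(\xi,G)$ is within $3e^{-L}$ in total variation of the law of $(\xi,\xi+\sigma\zeta)$, where $\zeta\sim\mathcal N(0,I_q)$ is independent of $(\xi,U,Y)$.
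\end{lemma}

By the \emph{Gaussian model} we mean the model in which $G_i=\xi_i+\sigma\zeta_i$ holds exactly, with a known $\sigma\le1$. The next two lemmas concern this model. They allow $n=0$ and put no upper limit on $N$.

\begin{lemma}[Initial direction]\label{lem:dir}
In the Gaussian model, under Assumptions \ref{asu:1}, \ref{asu:2} and \ref{asu:3}(i), there are positive constants $C_0,t_0,c_0,C_\psi$, depending only on $(\kappa,r)$, for which the following holds with probability tending to one. We have $|v\T B_{Y,0}|\ge c_0\psi$. In case (a), $v\T B_{Y,0}>0$. If $\psi^2>C_\psi$, case (c) is not reached.
\end{lemma}

\begin{lemma}[Estimation up to class names]\label{lem:gauss}
Under the conditions of Lemma \ref{lem:dir}, the estimator (\ref{eq:Lhat}) satisfies
\begin{equation}\label{eq:rates}
\|\wh B-B_0\|_F+\|\wh\Lambda-\Lambda_0\|_2=\Op\big(\sqrt{q/N}\big),\qquad\|\wh b-b_0\|_2=\Op(N^{-1/2}),
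\end{equation}
with $\theta_0$ replaced by $\theta_0^\dagger$ on the event $v\T B_{Y,0}<0$.
\end{lemma}

We can now state the main result, which concerns the count model (\ref{eq:model}). Let $(B_{\rm or},\Lambda_{\rm or})$ be the oracle maximum likelihood estimator computed from the complete data $(U_i,Y_i,\xi_i)$, $i\in[N]$.

\begin{theorem}[Convergence at the optimal rate]\label{thm:main}
Let Assumptions \ref{asu:1}--\ref{asu:3} hold.
\begin{enumerate}
\item[(i)] If $\log N=o(\log^{6/5}m)$, then $\wh\theta$ satisfies (\ref{eq:rates}), and therefore
\begin{equation}\label{eq:new}
\Err(\wh\theta)=\Op\Big(\frac{\psi q^{1/2}}{N^{1/2}}\Big).
\end{equation}
\item[(ii)] If in addition $\psi\to\infty$, then
\[
\|\wh B-B_{\rm or}\|_F+\|\wh\Lambda-\Lambda_{\rm or}\|_2=\op\big(\sqrt{q/N}\big),\qquad
\Err(\wh\theta)=\{1+\op(1)\}\,\psi\sqrt{\tr(\Lambda_0)/N}.
\]
\item[(iii)] If $N>p^9$, then $\wh\theta_{\rm rc}$ satisfies (\ref{eq:rates}) and (\ref{eq:new}).
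\end{enumerate}
\end{theorem}

The condition in (i) holds whenever $N\le p^9$, so parts (i) and (iii) cover all sample sizes. By Remark \ref{rem:compare}, part (i) alone covers the regime in which (\ref{eq:old}) was proved. The gain there can be polynomial. For $q=p^{2/5}$, $N=p^2$ and constant $\psi$, the bound (\ref{eq:old}) is at least $p^{-1/5}$, while (\ref{eq:new}) is $p^{-4/5}$.

\begin{remark}
In the setting of part (i), every step except case (c) takes expected time polynomial in $(N,p)$, counting real arithmetic and standard random draws at unit cost. Case (c) is not used if $n\ge C_0q$, and by Lemma \ref{lem:dir} it can be replaced by (b) if $\psi^2>C_\psi$. Either condition alone therefore gives a polynomial-time estimator. We make no such claim for $\wh\theta_{\rm rc}$.
\end{remark}

The next theorem shows that the rates and the label condition are optimal at every point of the parameter space.

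\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumptions \ref{asu:1}, \ref{asu:2} and \ref{asu:3}(i)--(ii) hold, with $q$ large enough.
\begin{enumerate}
\item[(i)] Let $\check\theta$ be any estimator, possibly with access to all $(U_i,Y_i,\xi_i)$. Each of the events
\[
\|\check B-B\|_F\ge c\sqrt{q/N},\qquad\|\check\Lambda-\Lambda\|_2\ge c\sqrt{q/N},\qquad\|\check b-b\|_2\ge cN^{-1/2}
\]
has probability at least $1/3$ under some $\theta\in\Theta_{2\kappa}$ with $\|\theta-\theta_0\|\le\sqrt{q/N}$ and $\psi(\theta)=\psi$. If $\check\Lambda\succeq(2\kappa)^{-1}I$, the same holds for the event $\Err(\check\theta)\ge c\psi\sqrt{q/N}$, with $\theta$ as the true value in (\ref{eq:err}).
\item[(ii)] Any estimator based on the observed data satisfies
\[
\max_{\theta\in\{\theta_0,\theta_0^\dagger\}}{\Pr}_\theta\big(\|\check B_Y-B_Y\|_2\ge\|B_Y\|_2\big)\ge\tfrac14e^{-Cn\psi^2}.
\]
\end{enumerate}
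\end{theorem}

Since $\theta_0^\dagger\in\Theta_{2\kappa}$, part (ii) shows that Assumption \ref{asu:3}(iii) is necessary for uniform consistency. The restriction on $\check\Lambda$ in part (i) is present because $\Err$ sees only one projection of the covariance, which the rank-one matrix $B_{Y,0}B_{Y,0}\T/\psi^2$ reproduces exactly. Our estimators meet the restriction with probability tending to one.

\begin{corollary}[Phenotyping and embedding for a new subject]\label{cor}
Under the conditions of Theorem \ref{thm:main}(i), for an independent new subject,
\begin{align*}
\wh\gamma\new-\Pr(Y=1\mid\xi=\xi\new,U=U\new)&=\Op\Big\{e^{-\psi^2/4}\Big(\sqrt{q/N}+m^{-1/2+o(1)}\Big)\Big\},\\
\|G\new-\xi\new\|_2&=\Op\big(\sqrt q\,m^{-1/2+o(1)}\big).
\end{align*}
\end{corollary}

Corollary 1 of \citet{wang2025} gives $\psi^2\sqrt{q/N}+\psi m^{-1/2+\epsilon}$ for the first quantity. Here the powers of $\psi$ are replaced by a decaying factor. The embedding bound matches theirs, and holds on a wider range of $q$.

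\section{Discussion}

Under PALM, observing counts in place of embeddings, and a few labels in place of all of them, does not change the optimal rate of estimation. The variational term in (\ref{eq:old}), the restriction $q\ll\sqrt p$ and the need for more labels than factors can all be avoided.

Our results concern new estimators and do not determine whether (\ref{eq:old}) is sharp for SCORE itself. The tuning constants of Section \ref{sec:embed} were chosen for the proof and are far too conservative for realistic $p$, so we make no claim about finite-sample performance. Two questions remain open here. One is whether Assumption \ref{asu:3}(ii) can be dropped, so that $q$ may be proportional to $p$. The other is whether the search in case (c) can be avoided when labels are few and the signal is a small constant; the computational gap conjectured by \citet{davis2021} suggests that this may be hard.

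\appendix

\section{Proof of Lemma \ref{lem:embed}}

We use two published inequalities, both valid for $\nu\ge2$. Martingale differences $\delta_k$ satisfy $\|\sum_k\delta_k\|_{L^\nu}^2\le(\nu-1)\sum_k\|\delta_k\|^2_{L^\nu}$ \citep{rio2009}. A polynomial $f$ of degree $l$ in Gaussian variables satisfies the hypercontractive bound $\|f\|_{L^\nu}\le(\nu-1)^{l/2}\|f\|_{L^2}$ \citep[Chapter 5]{janson1997}.

Since $L\ge\log m$, we have $K\asymp L/\log m$ and $\log T=O(K\sqrt L)$. Hence $\log M$ and $\log s$ are $O(K^2\sqrt L)=O(L^{5/2}/\log^2m)=o(\log m)$. Thus $K,\nu,T,M,s$ are all $m^{o(1)}$, and $\sigma=m^{-1/2+o(1)}$.

Given $(U,Y)$, the variable $V_j\T\xi$ is Gaussian, with mean at most $2\kappa^2\sqrt L$ in absolute value and variance at most $\kappa^3$. So $\|V\xi\|_\infty>A$ has probability at most $2pe^{-2L}\le2e^{-L}$. It remains to fix $\xi$ with $\|z\|_\infty\le A$, and to show that the law of $G$ is within $2e^{-2L}$ of $\mathcal N(\xi,\sigma^2I)$.

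Each $X_j^t$ has mean at most $1$, so its $l$th moment is at most the $l$th Bell number, and hence at most $l^l$. Since $|c_k(x,y)|\le(1+Te^{-y}x)^k$, we get
\begin{equation}\label{eq:mom}
\|c_k(X_j^t,y)\|_{L^\nu}\le M\qquad\text{for }k\le K,\ |y|\le A+1 .
\end{equation}

\paragraph{Step 1: the mean update.} Put $R=2A+1$ and $\ell(x)=\sum_{k=1}^K(-1)^{k+1}(e^x-1)^k/k$. As $K$ is odd, summing a geometric series gives $\ell'(x)=1+(e^x-1)^K$. This lies in $[e^x,1]$ for $x\le0$ and in $[1,e^{Kx}]$ for $x\ge0$. Also $|\ell(x)-x|\le|x|(2|x|)^K$ for $|x|\le1$. By (\ref{eq:charlier}),
\[
\mu_j(y):=\E h(X_j^t,y)=\bar y-y+\ell(z_j-\bar y).
\]
This function is continuous and piecewise smooth, with slope in $[-e^{KR},-e^{-R}]$. Therefore $y\mapsto y+\alpha\mu_j(y)$ is Lipschitz on $\R$ with constant $1-\alpha e^{-R}$. We write $\mu$ for the coordinatewise map on $\R^p$.

\paragraph{Step 2: a linear comparison process.} Let $\varepsilon^t=h(X^t,z^{t-1})-\mu(z^{t-1})$, and define $w^0=0$ and $w^t=(1-\alpha)w^{t-1}+\alpha\Pi\varepsilon^t$. Ordered lexicographically in $(t,j)$, the $\varepsilon_j^t$ are martingale differences. By (\ref{eq:mom}) their $L^\nu$ norms are at most $2KM$. Each $w_j^t$ is a linear combination of them, with deterministic coefficients whose squares sum to at most
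\[
\alpha^2\sum_{k\ge0}(1-\alpha)^{2k}\sum_l\Pi_{jl}^2\le\Pi_{jj}\le\kappa^2/m .
\]
Hence $\|w_j^t\|_{L^\nu}\le2\kappa KM\sqrt{\nu/m}$. For large $m$ this is at most $\delta/e$, where $\delta=m^{-1/4}/8$. By Markov's inequality, the event $\mathcal E=\{\max_{t<T}\|w^t\|_\infty\le\delta\}$ fails with probability at most $pTe^{-\nu}\le e^{-2L}$.

\paragraph{Step 3: contraction.} Let $D^t=z^t-z-w^t$. Both $D^t$ and $w^t$ lie in the range of $\Pi$. Writing $D=D^{t-1}$ and $w=w^{t-1}$, we therefore have
\[
D^t=\Pi\big[D+\alpha\{\mu(z+w+D)-\mu(z+w)\}\big]+\alpha\Pi\{\mu(z+w)+w\}.
\]
On $\mathcal E$ we have $\mu_j(z_j+w_j)=\ell(-w_j)$, so Step 1 gives
\[
\|D^t\|_2\le(1-\alpha e^{-R})\|D^{t-1}\|_2+\alpha\sqrt p\,\delta(2\delta)^K .
\]
Now $\|D^0\|_2\le A\sqrt p$, $(T-1)\alpha e^{-R}\ge2L$ and $(2\delta)^K\le m^{-K/4}\le e^{-4L}$. Consequently
\[
\|D^{T-1}\|_2\le e^{-2L}A\sqrt p+e^{R-4L}\sqrt p\,\delta\le\delta
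\]
for large $m$. Thus $\|\wh z-z\|_\infty\le2\delta$ on $\mathcal E$.

\paragraph{Step 4: the rejection step.} Condition on $X^1,\dots,X^{T-1}$, and suppose $\mathcal E$ holds. Let $Z$ be an independent standard normal variable. For complex $t$ with $|t|=1/2$, the number $u=\log(1+t)/s$ has $|u|\le1/s$. In terms of Hermite polynomials, $e^{Zu-u^2/2}-1=\sum_{l\ge1}{\rm He}_l(Z)u^l/l!$. By hypercontractivity its $L^\nu$ norm is at most $\sum_{l\ge1}(\sqrt\nu/s)^l\le2\sqrt\nu/s$. Cauchy's formula and Minkowski's inequality give
\[
\|H_k(Z)\|_{L^\nu}\le2^{k+1}\sqrt\nu/s\le2^k\qquad(k\ge1).
\]
Together with (\ref{eq:mom}), this yields $\|\rho_j(Z)\|_{L^\nu}\le2^{K+2}\sqrt\nu M/s=1/(2e)$, where the norm is over both $Z$ and $X_j^T$. Therefore
\[
\E|\rho_j(Z)-\bar\rho_j(Z)|\le2^{\nu-1}\E|\rho_j(Z)|^\nu\le e^{-\nu}/2 .
\]
The left side of (\ref{eq:gen}) integrates to one against $\phi$ for every $t$. So $\int\phi H_k=0$ and $\int\phi(1+\rho_j)=1$. Clipping and renormalizing thus each change $\phi(1+\rho_j)$ by at most $\int\phi|\rho_j-\bar\rho_j|$ in $L^1$. Averaging over $X_j^T$, the density of $\chi_j$ is within $e^{-\nu}$ in $L^1$ of
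\[
\phi\Big(1+\sum_{k=1}^KH_kt_j^k\Big),\qquad t_j=e^{z_j-\wh z_j}-1 .
\]
By (\ref{eq:gen}), the untruncated series is the $\mathcal N\{(z_j-\wh z_j)/s,1\}$ density. Since $2|t_j|\le8\delta=m^{-1/4}\le1/2$, truncation costs at most $\sum_{k>K}(2|t_j|)^k\le e^{-4L}$ in $L^1$.

The $\chi_j$ are conditionally independent, so the law of $\wh z+s\chi$ is within $pe^{-4L}$ of $\mathcal N(z,s^2I_p)$ in total variation. Multiplication by $V\T/m$ maps this normal law to $\mathcal N(\xi,\sigma^2I_q)$. Adding $\Pr(\mathcal E^c)\le e^{-2L}$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:dir}}

In this appendix and the next we condition on $U_1,\dots,U_N$ and $\mathcal I_L$. Since $|J|=o(N_1)$ and $N_1=o(N)$, we may assume that $\av_I\Uv\Uv\T\succeq(2\kappa)^{-1}I_{r+1}$ for $I=I_1,I_2$. Write
\[
\beta=B_{Y,0},\qquad E_i=W_i+\sigma\zeta_i,\qquad \Sigma=\Lambda_0+\sigma^2I .
\]
The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},2\kappa]$, and $\kappa^{-1/2}\psi\le\|\beta\|_2\le\kappa^{1/2}\psi$. The probabilities $\pi_i=\pi_{b_0}(U_i)$ are bounded away from $0$ and $1$. We repeatedly use the following fact \citep[Theorem 4.7.1]{vershynin2018}: for $k\ge q$ independent copies of a centered Gaussian vector of dimension $O(q)$ with bounded covariance, the sample covariance has error $\Op(\sqrt{q/k})$ in operator norm.

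For an index set $I$ with $|I|\to\infty$, let $P$ be the projection of $\R^I$ onto the span of the $r+1$ covariate columns, and let $Y^\perp=Y-PY$. Then
\[
\|Y^\perp\|_2^2\ge\|Y-\pi\|_2^2-\|P(Y-\pi)\|_2^2+2(\pi-P\pi)\T(Y-\pi)=\sum_{i\in I}\pi_i(1-\pi_i)+\Op(|I|^{1/2}).
\]
So $\|Y^\perp\|_2^2\ge c_1|I|$ with probability tending to one, for a constant $c_1>0$.

\paragraph{Case (a).} Take $I=J$. Given the labels, the coefficient of $Y$ has law $\mathcal N(\beta,\Sigma/\|Y^\perp\|_2^2)$. With probability tending to one its squared error is at most $3\kappa/(c_1C_0)$. For large $C_0$ this is at most $\|\beta\|_2^2/9$, and then $v\T\beta\ge\|\beta\|_2/3$.

\paragraph{Case (b).} Take $I=I_1$, and let $\omega=\|Y^\perp\|_2^2/|I_1|\in[c_1,1]$. We have $R_i=\beta Y_i^\perp+E_i-\wh H\Uv_i$, where $\wh H$ is the regression coefficient of $E$ on $\Uv$ and $\|\wh H\|_F=\Op(\sqrt{q/N_1})=\op(1)$. Hence
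\begin{equation}\label{eq:Chat}
\|\wh C-\omega\beta\beta\T-\Sigma\|_2=\Op\{(1+\|\beta\|_2)\sqrt{q/N_1}\}=\op(\|\beta\|_2^2).
\end{equation}
If $\lambda_{\max}(\wh C)\ge4\kappa$, a leading eigenvector satisfies
\[
\omega(v\T\beta)^2\ge\lambda_{\max}(\wh C)/2-\op(\|\beta\|_2^2)\ge\omega\|\beta\|_2^2/2-\op(\|\beta\|_2^2).
\]
So $|v\T\beta|\ge\|\beta\|_2/2$ with probability tending to one. By (\ref{eq:Chat}), the probability of reaching case (c) tends to zero if $\|\beta\|_2^2>5\kappa/c_1$. We may therefore take $C_\psi=5\kappa^2/c_1$.

\paragraph{Case (c).} We may now assume $\|\beta\|_2^2\le5\kappa/c_1$. Put $d_v=v\T\beta$ and $\tau_v^2=v\T\Sigma v$. Uniformly over the net,
\begin{equation}\label{eq:index}
\mathcal K(v)=\bar\Phi\Big\{\frac{t_0}{(\tau_v^2+\omega d_v^2)^{1/2}}\Big\}-\av_{I_1}\bar\Phi\Big(\frac{t_0-d_vY^\perp}{\tau_v}\Big)+\op(1).
\end{equation}
The first term follows from (\ref{eq:Chat}). For the second, note that $\max_i\|\wh H\Uv_i\|_2=\op(1)$. So for any fixed $\epsilon>0$, the indicators in $\mathcal K(v)$ eventually lie between $1\{d_vY_i^\perp+v\T E_i>t_0\pm\epsilon\}$. Apply Hoeffding's inequality to these given $Y$, and take a union bound over the $3^q=e^{o(N_1)}$ points.

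The bound on $\av_{I_1}\Uv\Uv\T$ gives $|Y_i^\perp|\le C$. The net contains a point with $d_v\ge\|\beta\|_2/2\ge c$. At that point the main term of (\ref{eq:index}) is at least
\[
\bar\Phi\{t_0/(\tau_v^2+c)^{1/2}\}-\bar\Phi\{(t_0-C)/\tau_v\}.
\]
For a large constant $t_0$, this exceeds some $c'>0$ for all $\tau_v^2\in[\kappa^{-1},2\kappa]$. On the other hand, the main term vanishes at $d_v=0$ and is Lipschitz in $d_v$, so it is at most $C|d_v|$. The maximizer therefore has $|d_v|\ge c'/(2C)$ with probability tending to one. As $\psi$ is bounded in this case, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:gauss}}

We condition also on $v$, which is independent of the data in $I_2$. After replacing $(Y,\theta_0)$ by $(1-Y,\theta_0^\dagger)$ if necessary, we may assume $d:=v\T\beta\ge c_0\psi$. Then $d\asymp\psi$. In this appendix $\av=\av_{I_2}$ and $\delta_N=\sqrt{q/N}$. We have
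\[
S_i=a\T\Uv_i+dY_i+\tau\varepsilon_i,\qquad a\T=v\T(B_{1,0},B_{U,0}),\qquad\tau^2=v\T\Sigma v,
\]
where $\varepsilon_i=v\T E_i/\tau$ is standard normal. For large $N$, the point $\eta_0=(a,d,\tau,b_0)$ lies in the box that defines $\wh\eta$.

\subsection{The Scalar Fit}

\begin{lemma}\label{lem:inv}
Let $f_\vartheta=(1-\pi)\phi_\tau(\cdot-\mu)+\pi\phi_\tau(\cdot-\mu-d)$ for $\vartheta=(\mu,d,\tau,\pi)$. Let $\mu$ range over $\R$, $d$ over $[d_0,\infty)$ with $d_0>0$, and $\tau,\pi$ over compact subintervals of $(0,\infty)$ and $(0,1)$. Then $\|f_\vartheta-f_{\vartheta'}\|_{L^2(\R)}\ge c\min(1,\|\vartheta-\vartheta'\|_2)$, with $c>0$ depending only on these ranges.
\end{lemma}

\begin{proof}
Suppose the ratio of the two sides tends to zero along pairs $\vartheta_k\ne\vartheta_k'$. By symmetry and translation we may take $\mu_k=0\le\mu_k'$. Pass to a subsequence on which all coordinates converge, allowing $+\infty$.

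By Fatou's lemma the pointwise limits of the two densities agree; a component whose center diverges has limit zero. Distinct Gaussian densities are linearly independent. Hence $\mu_k'\to0$, and the limits of $(d,\tau,\pi)$ are the same for the two sequences. If the limit of $d_k$ is infinite, translate both densities by $d_k$ and repeat the argument to get $\mu_k'+d_k'-d_k\to0$. In either case $\vartheta_k'-\vartheta_k\to0$.

Pass to a further subsequence on which $(\vartheta_k'-\vartheta_k)/\|\vartheta_k'-\vartheta_k\|_2$ tends to a unit vector $h$. The first and second derivatives of $\vartheta\mapsto f_\vartheta\in L^2$ are uniformly bounded, so $\|h\T\nabla f_{\vartheta_k}\|_{L^2}\to0$. At $\mu=0$ we have $h\T\nabla f_\vartheta(x)=P_0(x)\phi_\tau(x)+P_1(x-d)\phi_\tau(x-d)$, where
\begin{align*}
P_0(x)&=-h_\pi+(1-\pi)\{h_\mu x/\tau^2+h_\tau(x^2-\tau^2)/\tau^3\},\\
P_1(x)&=h_\pi+\pi\{(h_\mu+h_d)x/\tau^2+h_\tau(x^2-\tau^2)/\tau^3\}.
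\end{align*}
If $d_k$ has a finite limit $d$, both limiting polynomials vanish because $e^{xd/\tau^2}$ is not a rational function. If $d_k\to\infty$, the two summands are asymptotically orthogonal, and again both vanish. This forces $h=0$, a contradiction.
\end{proof}

Put $\varrho(\eta)=\min(1,\|\eta-\eta_0\|_2)$. For $\eta=(a',d',\tau',b')$ in the box, let
\[
\Delta_i=\{(a'-a)\T\Uv_i\}^2+(d'-d)^2+(\tau'-\tau)^2+\{(b'-b_0)\T\Uv_i\}^2 .
\]
Then $\Delta_i\le C\|\eta-\eta_0\|_2^2$ and $\av\Delta\ge c\|\eta-\eta_0\|_2^2$. Lemma \ref{lem:inv} gives
\[
\E\{\mathcal M(\eta)-\mathcal M(\eta_0)\}=\av\|f_\eta(\cdot\mid U)-f_{\eta_0}(\cdot\mid U)\|_{L^2}^2\ge c\av\min(1,\Delta)\ge c\varrho^2(\eta).
\]
The same quantity is at most $C\|\eta-\eta_0\|_2^2$. It is therefore $O(1/N)$ at a grid point $\eta_*$ nearest to $\eta_0$.

The summands of $\mathcal M$ are uniformly bounded and uniformly Lipschitz in $\eta$. If $\sqrt N\varrho(\eta)$ exceeds a large constant, then $\mathcal M(\eta)-\mathcal M(\eta_*)$ has mean at least $c\varrho^2(\eta)$ and summands bounded by $C\varrho(\eta)$. By Hoeffding's inequality it is nonpositive with probability at most $e^{-cN\varrho^2(\eta)}$. The grid has at most $N^C$ points, and at most $Ck^{2r+4}$ of them lie within $(k+1)/\sqrt N$ of $\eta_0$. So for large integers $k_0$,
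\[
\Pr\{\sqrt N\varrho(\wh\eta)\ge k_0\}\le\sum_{k\ge k_0}Ck^{2r+4}e^{-ck^2}+N^Ce^{-cN}.
\]
Hence
\begin{equation}\label{eq:eta}
\|\wh\eta-\eta_0\|_2=\Op(N^{-1/2}),
\end{equation}
which includes the claim about $\wh b$.

\subsection{The Generated Regressors}

Let $\eta=(a',d',\tau',b')$ range over a ball of small constant radius around $\eta_0$. On this ball $(2Y-1)(S-a'^{\sf T}\Uv-d'/2)\ge d/4-C|\varepsilon|$, so
\[
w_\eta(1-w_\eta)\le|Y-w_\eta|\le\bar e:=\min\{1,\exp(C+Cd|\varepsilon|-cd^2)\}.
\]
Splitting according to whether $|\varepsilon|\le cd/(2C)$ shows that
\begin{equation}\label{eq:env}
\E\{\bar e\,d^k(1+|\varepsilon|)^k\}\le C_k\qquad\text{for every fixed }k,
\end{equation}
uniformly in $d\ge c_0/\kappa$. Put $F^*=(\Uv_Y\T,\tau\varepsilon)\T$. The last coordinate of $F_\eta$ equals $\tau\varepsilon+d'(Y-w_\eta)+O(\|\eta-\eta_0\|_2)$. Differentiating the logit gives $\|\nabla_\eta w_\eta\|_2\le C\bar ed^2(1+|\varepsilon|)$. It follows that
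\begin{gather}
\|F_\eta-F^*\|_2\le C(d\bar e+\|\eta-\eta_0\|_2),\qquad\|\nabla_\eta F_\eta\|_2\le C+C\bar ed^3(1+|\varepsilon|),\label{eq:F}\\
\|(Y-w_\eta)F_\eta\|_2+\|\nabla_\eta\{(Y-w_\eta)F_\eta\}\|_2\le C\bar ed^3(1+|\varepsilon|)^2.\notag
\end{gather}
By Bayes' rule $w_{\eta_0}=\E(Y\mid S,U)$, so $(Y-w_{\eta_0})F_{\eta_0}$ has mean zero. Chebyshev's inequality at $\eta_0$, the mean value theorem, (\ref{eq:eta}) and (\ref{eq:env}) give
\begin{equation}\label{eq:orth}
\av\{(Y-\wh w)\wh F\}=\Op(\psi^{-2}N^{-1/2}),\qquad\av|Y-\wh w|=\Op(\psi^{-4}).
\end{equation}
In the same way, $\wh\Omega:=\av\wh F\wh F\T=\Omega+\op(1)$, where $\Omega=\av\E(F_{\eta_0}F_{\eta_0}\T)$ is bounded.

We claim that $\Omega\succeq cI$. Given $U_i$, the covariance matrix of the last two coordinates of $F_{\eta_0}$ is a continuous function of $(d,\tau,\pi_i)$. It is nonsingular because $w_{\eta_0}$ is not an affine function of $S$. By (\ref{eq:env}) and (\ref{eq:F}), it tends uniformly to ${\rm diag}\{\pi_i(1-\pi_i),\tau^2\}$ as $d\to\infty$. It is therefore bounded below. For $x=(x_1,x_2)\in\R^{r+1}\times\R^2$, this gives $(x\T\Omega x)^{1/2}\ge c\|x_2\|_2$. The triangle inequality gives $(x\T\Omega x)^{1/2}\ge c\|x_1\|_2-C\|x_2\|_2$. These two bounds prove the claim.

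\subsection{The Regression}

Put $g=\Sigma v/\tau^2$, $E_i^\circ=E_i-\tau\varepsilon_ig$ and $D=\beta-dg$. Then $\|g\|_2\le C$ and $\|D\|_2\le C\psi$. The vectors $E_i^\circ\sim\mathcal N(0,\Sigma-\tau^2gg\T)$ are independent of all $(S_i,Y_i)$, $i\in I_2$, and hence of all $\wh F_i$. Direct substitution gives the identity
\[
G_i=\Gamma\wh F_i+D(Y_i-\wh w_i)+E_i^\circ,\qquad\Gamma=\Big(B_0+g\big((\wh a-a)\T,\ \wh d-d\big),\ \ g\Big).
\]
By (\ref{eq:eta}) and (\ref{eq:orth}), in Frobenius norm,
\begin{equation}\label{eq:coef}
(\wh B,\wh g)=(B_0,g)+\av(E^\circ\wh F\T)\,\wh\Omega^{-1}+\Op(N^{-1/2}).
\end{equation}
Given the $\wh F_i$, the matrix $\av(E^\circ\wh F\T)$ has mean squared Frobenius norm at most $Cq\tr(\wh\Omega)/N$. So $\|\wh B-B_0\|_F+\|\wh g-g\|_2=\Op(\delta_N)$, and $\|\wh D-D\|_2=\Op(\psi\delta_N)$.

Let $e_i=D(Y_i-\wh w_i)+E_i^\circ$. By the normal equations,
\[
\wh\Sigma_{\rm res}=\av ee\T-\{(\wh B,\wh g)-\Gamma\}\wh\Omega\{(\wh B,\wh g)-\Gamma\}\T=\av ee\T+\Op(\delta_N^2).
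\]
We compare this with (\ref{eq:Lhat}) using three bounds in operator norm.
\begin{itemize}
\item By independence and (\ref{eq:orth}), the cross term $D\av\{(Y-\wh w)E^\circ\}\T$ is $\Op(\psi\cdot\psi^{-2}\delta_N)$.
\item We have $(Y-\wh w)^2-\wh w(1-\wh w)=(Y-\wh w)(1-2\wh w)$, and both $1$ and $\wh w$ are coordinates of $\wh F$. So (\ref{eq:orth}) gives $DD\T\av\{(Y-\wh w)^2-\wh w(1-\wh w)\}=\Op(N^{-1/2})$.
\item By (\ref{eq:orth}), $(\wh D\wh D\T-DD\T)\av\{\wh w(1-\wh w)\}=\Op(\psi^2\delta_N\cdot\psi^{-4})$.
\end{itemize}
Therefore
\begin{equation}\label{eq:cov}
\wh\Lambda+\sigma^2I=\av E^\circ E^{\circ\sf T}+\wh\tau^2\wh g\wh g\T+\Op(\delta_N/\psi+\delta_N^2+N^{-1/2}).
\end{equation}
The right side is $(\Sigma-\tau^2gg\T)+\tau^2gg\T+\Op(\delta_N)$. Hence $\|\wh\Lambda-\Lambda_0\|_2=\Op(\delta_N)$. \qed

\section{Proof of Theorem \ref{thm:main}}

\subsection{Part (i)}

Apply Lemma \ref{lem:embed} with $L=\log(Np)$ to each subject. We can couple the data so that $G_i=\xi_i+\sigma\zeta_i$ for all $i\in[N]$, except with probability $3/p$. So we may work in the Gaussian model. By Lemmas \ref{lem:dir} and \ref{lem:gauss}, it remains to check the naming step in cases (b) and (c).

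Let $\varsigma$ be the sign of $v\T\beta$. Before that step, $\|\wh B_Y-\varsigma\beta\|_2=\Op(\delta_N)$. The midpoint $B\Uv_{1/2}$ is the same for $\theta_0$ and $\theta_0^\dagger$, and $G-B_0\Uv_{1/2}=(Y-1/2)\beta+E$. Put $\wh x=\wh B_Y/\|\wh B_Y\|_2$. The statistic in (\ref{eq:name}), divided by $\|\wh B_Y\|_2$, equals
\begin{equation}\label{eq:sign}
\varsigma\|\beta\|_2/2+\wh x\T\bar E+\Op(\delta_N),\qquad\bar E=\av_J\{(2Y-1)E\}\sim\mathcal N(0,\Sigma/|J|).
\end{equation}
Since $\wh x$ is independent of $\bar E$, we have $\wh x\T\bar E=\Op(|J|^{-1/2})$. This is $\op(\|\beta\|_2)$ because $|J|\psi^2\to\infty$. So the statistic has sign $\varsigma$ with probability tending to one, which proves (\ref{eq:rates}). Then (\ref{eq:new}) follows from $\|\Lambda_0^{-1}\beta\|_2\le\kappa^{1/2}\psi$ and $\psi\ge\kappa^{-1}$.

\subsection{Part (ii)}

The oracle estimator is equivariant under renaming the classes, so we may use the notation of Appendix C. As $\psi\to\infty$, (\ref{eq:env}) and (\ref{eq:F}) give $\av\|\wh F-F^*\|_2^2=\op(1)$. Hence $\wh\Omega={\rm diag}(\av\Uv_Y\Uv_Y\T,\tau^2)+\op(1)$. By independence, $\av\{E^\circ(\wh F-F^*)\T\}=\op(\delta_N)$. Also $N^{-1/2}=o(\delta_N)$, since $q\to\infty$. Thus (\ref{eq:coef}) gives
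\[
\wh B-B_0=\av(E^\circ\Uv_Y\T)(\av\Uv_Y\Uv_Y\T)^{-1}+\op(\delta_N),\qquad\wh g-g=\tau^{-1}\av(\varepsilon E^\circ)+\op(\delta_N).
\]
Insert the second expansion into (\ref{eq:cov}). Use $E=E^\circ+\tau\varepsilon g$, and the fact that $\av(\varepsilon\Uv_Y)$ and $\av\varepsilon^2-1$ are $\Op(N^{-1/2})$. We obtain
\[
\wh B-B_0=\av(E\Uv_Y\T)(\av\Uv_Y\Uv_Y\T)^{-1}+\op(\delta_N),\qquad\wh\Lambda=\av EE\T-\sigma^2I+\op(\delta_N).
\]
Replacing $E=W+\sigma\zeta$ by $W$, and dropping $\sigma^2I$, changes these expressions by $\Op(\sigma\delta_N)=\op(\delta_N)$. Replacing $I_2$ by $[N]$ also changes them by $\op(\delta_N)$. Indeed $|I_2|/N\to1$, and the centered sums over the at most $2N_1$ added subjects are $\Op(\sqrt{qN_1})$. The resulting expressions are $B_{\rm or}-B_0$ and $\av_{[N]}WW\T=\Lambda_{\rm or}+\Op(\delta_N^2)$. This proves the first claim.

For the second, write $W=Z\beta/\psi+W'$, where $Z=\beta\T\Lambda_0^{-1}W/\psi$ is standard normal. The vector $W'$ is independent of $Z$, and its covariance is bounded with trace $\tr(\Lambda_0)-O(1)$. Then
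\[
(\av_{[N]}WW\T-\Lambda_0)\Lambda_0^{-1}\beta=(\av_{[N]}Z^2-1)\beta+\psi\av_{[N]}(ZW').
\]
The first term is $\Op(\psi N^{-1/2})$. The second is Gaussian given the $Z_i$, with squared norm $\{1+\op(1)\}\psi^2\tr(\Lambda_0)/N$. The other two entries of (\ref{eq:err}) are $\Op(\delta_N)=\op(\psi\delta_N)$.

\subsection{Part (iii)}

Let $\epsilon=3p^{-40}$ be the bound of Lemma \ref{lem:embed} for $L=40\log p$. By symmetry it holds at $\theta^\dagger$ as well as at $\theta$, for every $\theta\in\Theta_\kappa$. Put $\Delta(\theta,\theta')=\min(\|\theta-\theta'\|,\|\theta^\dagger-\theta'\|)$, which satisfies the triangle inequality. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{lemma}[Recalibration]\label{lem:recal}
Let $\theta,\theta'\in\Theta_\kappa$, with $\Delta=\Delta(\theta,\theta')$ at most a small constant $c_2$. Given $U=u$, let $Q^u_{\theta,\theta'}$ be the law under $\theta$ of the vector $G$ after recalibration at $\theta'$. Then
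\[
H^2(Q^u_{\theta,\theta'},\bar Q^u_\theta)\le C\epsilon^{1/4}\Delta^2 .
\]
\end{lemma}

\begin{proof}
Replacing $\theta$ by $\theta^\dagger$ changes neither law, so assume $\Delta=\|\theta-\theta'\|$. All expectations are taken under $\theta'$ given $U=u$. Let $1+f$ be the likelihood ratio of $\Xi=(\xi,Y)$ for $\theta$ against $\theta'$.

Given $Y$, the function $\log(1+f)$ is a quadratic polynomial in a Gaussian vector, with mean and standard deviation $O(\Delta)$. By hypercontractivity its $L^8$ norm is $O(\Delta)$. The Gaussian integral gives $\E(1+f)^8\le C$ when $c_2$ is small. These constants do not depend on $q$, because $\Delta$ controls the Frobenius norm of $\Lambda-\Lambda'$. From $|e^x-1|\le|x|(1+e^x)$ we get $\|f\|_{L^4}\le C\Delta$.

Let $G'$ be the recalibrated vector. Under $\theta'$ it has law exactly $\bar Q^u_{\theta'}$, and $\Pr(G'\ne G)\le\epsilon$. So the pairs $(\Xi,G')$ and $(\Xi,\xi+\sigma\zeta)$ have the same two marginals, and their laws are within $2\epsilon$ in total variation. Let $f_1$ and $f_2$ be the conditional expectations of $f(\Xi)$ given the second component of the respective pair. In both pairs, the law of the second component given $\Xi$ does not depend on the true parameter. Therefore $Q^u_{\theta,\theta'}$ and $\bar Q^u_\theta$ have densities $1+f_1$ and $1+f_2$ with respect to $\bar Q^u_{\theta'}$.

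Draw the common second component from $\bar Q^u_{\theta'}$, and couple the two conditional laws of $\Xi$ maximally. This gives $\Xi_1,\Xi_2$, each distributed as $\Xi$, with $\Pr(\Xi_1\ne\Xi_2)\le2\epsilon$. By the inequalities of Jensen and H\"older,
\[
\|f_1-f_2\|_{L^2}\le\|f(\Xi_1)-f(\Xi_2)\|_{L^2}\le2(2\epsilon)^{1/4}\|f\|_{L^4}.
\]
The quantity $(\sqrt{1+f_1}-\sqrt{1+f_2})^2$ is at most $2(f_1-f_2)^2$ where $f_2\ge-1/2$, and at most $|f_1-f_2|$ everywhere. Also $\Pr(f_2<-1/2)\le4\|f\|_{L^4}^2$. Hence
\[
H^2(Q^u_{\theta,\theta'},\bar Q^u_\theta)\le2\|f_1-f_2\|_{L^2}^2+2\|f\|_{L^4}\|f_1-f_2\|_{L^2}\le C\epsilon^{1/4}\Delta^2.\qedhere
\]
\end{proof}

\paragraph{Step 1: separation of the count laws.} Let $P_\theta^u$ be the law of $X$ given $U=u$. For $\theta,\theta'\in\Theta_\kappa$ with $\Delta=\Delta(\theta,\theta')>0$, put
\[
h_G^2=\E H^2(\bar Q_\theta^U,\bar Q_{\theta'}^U),\qquad h_X^2=\E H^2(P_\theta^U,P_{\theta'}^U).
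\]
Apply Lemma \ref{lem:gauss} to an unlabeled sample of size $N'=\lceil9p^4/\min(1,\Delta)^2\rceil$ from the Gaussian model. Since $\|\cdot\|_F\le\sqrt q\|\cdot\|_2$, the estimator has $\Delta$-error $\Op(q/\sqrt{N'})$. With probability tending to one, uniformly over $\Theta_\kappa$, this is below $p^2/\sqrt{N'}\le\Delta/3$. So the total variation distance between the samples under $\theta$ and $\theta'$ tends to one. Its square is at most $N'h_G^2$. Hence $h_G^2\ge\min(1,\Delta)^2/(10p^4)$ for large $p$.

Randomized maps do not increase Hellinger distance. If $\Delta\le c_2$, embed and then recalibrate at $\theta'$; Lemma \ref{lem:recal} gives $h_X\ge h_G-C\epsilon^{1/8}\Delta$. If $\Delta>c_2$, embed without recalibrating; Lemma \ref{lem:embed} gives $h_X\ge h_G-2\sqrt{2\epsilon}$. Since $\epsilon^{1/8}=O(p^{-5})$, for large $p$ both cases give
\begin{equation}\label{eq:sep}
h_X\ge\min(1,\Delta)/(4p^2).
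\end{equation}

\paragraph{Step 2: the preliminary estimator.} Let $\ell(\theta)$ be the log-likelihood ratio of $\theta$ against $\theta_0$ for the first half of the counts. Some net point $\theta_*$ is within $N^{-1/2}$ of $\theta_0$. The Kullback--Leibler divergence for $X$ is at most that for $(\xi,Y)$, which is at most $C/N$ per subject. So $\E\ell(\theta_*)\ge-C$. As $\E e^{\ell(\theta_*)}\le1$, it follows that $\E|\ell(\theta_*)|\le C$. Thus $\ell(\theta_*)\ge-2p$ with probability tending to one.

For any net point $\theta$, Markov's inequality for $e^{\ell(\theta)/2}$ and (\ref{eq:sep}) give
\[
\Pr\{\ell(\theta)\ge-2p\}\le\exp\big[p-cN\min\{1,\Delta(\theta,\theta_0)\}^2/p^4\big].
\]
The parameter has at most $p^2$ coordinates. By a volume argument, the net has at most $(Cp\sqrt N)^{p^2}$ points, and at most $2(2k+3)^{p^2}$ of them satisfy $\Delta(\theta,\theta_0)\le(k+1)/\sqrt N$. Therefore
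\[
\Pr\{\Delta(\wt\theta,\theta_0)\ge p^4/\sqrt N\}\le o(1)+\sum_{k\ge p^4}2(2k+3)^{p^2}e^{p-ck^2/p^4}+(Cp\sqrt N)^{p^2}e^{p-cN/p^4}.
\]
The right side tends to zero because $N>p^9$.

\paragraph{Step 3: the second half.} Condition on the first half, and suppose $\Delta(\wt\theta,\theta_0)\le p^4/\sqrt N$. By Lemma \ref{lem:recal}, the squared Hellinger distance between the entire recalibrated sample and a sample from the Gaussian model is at most
\[
CN\epsilon^{1/4}\,p^8/N=O(p^{-2}).
\]
So the conclusion of Lemma \ref{lem:gauss} holds for the recalibrated sample.

For the naming step, $|J|\le p$, so Lemma \ref{lem:embed} lets us take $G_i=\xi_i+\sigma\zeta_i$ for all $i\in J$. Then (\ref{eq:sign}) holds. Now $\wh x$ may depend on $\bar E$, but
\[
|\wh x\T\bar E|\le|\beta\T\bar E|/\|\beta\|_2+\Op(\delta_N)\|\bar E\|_2=\Op(|J|^{-1/2}+q/\sqrt N)=\op(\|\beta\|_2).
\]
So the classes are named correctly with probability tending to one. \qed

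\section{Proof of Theorem \ref{thm:lower}}

We use two testing bounds \citep[Chapter 2]{tsybakov2009}. If $k$ laws each have divergence at most $\mathcal D$ from a common law, then every test between them errs with probability at least $1-(\mathcal D+\log2)/\log k$ under one of them (Fano). For two laws with divergence $\mathcal D$, the two error probabilities of any test sum to at least $\max\{e^{-\mathcal D}/2,\,1-\sqrt{\mathcal D/2}\}$.

\paragraph{Part (i).} The law of $X$ given $\xi$ does not involve $\theta$, so it suffices to consider the data $(U_i,Y_i,\xi_i)$. Let $x=\Lambda_0^{-1/2}\beta/\psi$, which is a unit vector. For a small constant $c'$, choose $2^{q-1}$ vectors $h\perp x$ of norm at most $c'\delta_N$, with pairwise distances at least $c'\delta_N/2$. Consider two families, each of which changes one block of $\theta_0$:
\[
B_{1,h}=B_{1,0}+h,\qquad\text{or}\qquad\Lambda_h^{-1}=\Lambda_0^{-1/2}(I+hx\T+xh\T)\Lambda_0^{-1/2}.
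\]
We have $\Lambda_h^{-1}\beta=\psi\Lambda_0^{-1/2}(x+h)$, and so $\beta\T\Lambda_h^{-1}\beta=\psi^2$. For small $c'$ and large $q$, both families lie in the stated neighborhood. Each member has divergence at most $CN\|h\|_2^2\le Cc'^2q$ from $\theta_0$. By Fano's inequality, every test within either family errs with probability at least $1/2$ under some member.

Distinct members are at least $c\delta_N$ apart, in $\|B-B'\|_F$ for the first family and in $\|\Lambda-\Lambda'\|_2$ for the second. This proves the first two bounds. If $\check\Lambda\succeq(2\kappa)^{-1}I$, the values of $\Err(\check\theta)$ at two members of the second family sum to at least
\[
\|\check\Lambda\Lambda_h^{-1}\beta-\beta\|_2+\|\check\Lambda\Lambda_{h'}^{-1}\beta-\beta\|_2\ge\psi\|\check\Lambda\Lambda_0^{-1/2}(h-h')\|_2\ge c\psi\delta_N .
\]
This proves the bound for $\Err$. For $b$, apply the two-point bound to $b_0$ and a shift of its intercept by $c'N^{-1/2}$, whose divergence is at most $Cc'^2$.

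\paragraph{Part (ii).} Condition on the covariates and on $\mathcal I_L$. An unlabeled subject has the same law under $\theta_0$ and $\theta_0^\dagger$. For a labeled subject, the divergence is at most that for $(\xi,Y)$, which is
\[
{\rm KL}\{{\rm Bernoulli}(\pi_i),{\rm Bernoulli}(1-\pi_i)\}+\psi^2/2\le C\psi^2 .
\]
The two values of $B_Y$ are $2\|\beta\|_2$ apart, so the two-point bound gives the claim. \qed

\section{Proof of Corollary \ref{cor}}

We drop the subscript of the new subject. By Lemma \ref{lem:embed} we may take $G=\xi+\sigma\zeta$, which gives the second claim. Put $x=\Lambda_0^{-1}\beta$ and $\wh x=\wh\Lambda^{-1}\wh B_Y$. By (\ref{eq:rates}), $\|\wh x-x\|_2=\Op(\psi\delta_N)$. The true logit is
\[
\lambda=b_0\T\Uv+x\T(\xi-B_0\Uv_{1/2})=(Y-1/2)\psi^2+\Op(\psi).
\]
Since $(Y,W,\zeta)$ is independent of $\wh\theta$, the estimated logit $\wh\lambda$ satisfies
\begin{align*}
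\wh\lambda-\lambda&=(\wh b-b_0)\T\Uv+(\wh x-x)\T\{(Y-1/2)\beta+W\}+\wh x\T\{\sigma\zeta-(\wh B-B_0)\Uv_{1/2}\}\\
&=\Op(\psi^2\delta_N+\psi\sigma).
\end{align*}
If $\psi$ is bounded, the first claim follows because $\expit$ is Lipschitz. If $\psi\to\infty$, then with probability tending to one, $\lambda$ and $\wh\lambda$ have the same sign and modulus at least $\psi^2/3$. Between them the derivative of $\expit$ is at most $e^{-\psi^2/3}$, and $\psi^2e^{-\psi^2/3}\le Ce^{-\psi^2/4}$. Every subsequence has a further subsequence of one of these two kinds, which completes the proof. \qed

\end{document}
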